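# Exact Asymptotics for Sparse Diffusion Indexes with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse principal components (SPC) are used in forecasting in the hope that a LASSO penalty on the loadings gives better indexes than principal components (PC). Consistency results and convergence rates do not say how large the gain is, or which penalty delivers it.

We derive the exact limit of the sequential SPC estimator, globally optimized at each step, for any fixed number of factors. We assume i.i.d. Gaussian errors, i.i.d. loadings of order $T^{-1/2}$, and panel dimensions of the same order. The limit is a finite-dimensional recursion. It is valid under an explicit stability inequality, which holds when the extracted factors are strong enough relative to the penalties. The inequality is sharp for the first index: if the limit problem has a unique solution up to sign and the inequality is strictly reversed, the formula is false.

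Under stability we obtain the forecast error, the fraction of zero loadings, and a closed-form statistic that consistently measures the accuracy of the indexes from the panel alone. This statistic can be used to select the penalties. In contrast, unrestricted minimization of BIC gives indexes that are asymptotically uncorrelated with the factors.

Keywords: Forecasting, Weak Factors, Sparse Principal Components, LASSO, Penalty Selection

JEL classifications: C38, C53, C55.

## 1. Introduction

Since Stock and Watson (2002), the standard way to forecast with a large macroeconomic panel has been to compress it into a few principal components, or diffusion indexes. Every series receives a weight in every index. Boivin and Ng (2006) showed that this can be costly, since uninformative series add noise to the forecast.

Kristensen (2014) responded by penalizing the loadings with the LASSO and extracting the indexes one at a time, using the method of Shen and Huang (2008). He proved consistency by showing that the penalty is asymptotically negligible, so his theory does not distinguish SPC from PC. He left open how the penalty should be chosen. He also questioned whether his BIC-type rule is suitable, and whether the estimated fraction of zero loadings approaches the true one.

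These questions require a limit in which the penalty matters. Much of the theory of sparse components and weaker loadings concerns consistency and rates (Johnstone and Lu, 2009; Birnbaum et al., 2013; Bai and Ng, 2023; Uematsu and Yamagata, 2023). Exact limits are known for PC (Benaych-Georges and Nadakuditi, 2012; Onatski, 2012). They are also known for message-passing algorithms, including ones that exploit sparsity (Fletcher and Rangan, 2018; Montanari and Venkataramanan, 2021; Zhong, Su, and Fan, 2022). Those results describe the iterates of an algorithm and do not identify the global optimum of the non-convex SPC criterion.

The closest earlier work is Montanari and Richard (2016). They obtain the exact risk of a single non-negative principal component by matching a Gaussian comparison bound with a message-passing construction. Two further difficulties arise for SPC. First, the comparison bound is not always attained. Second, each later index is extracted from residuals that depend on the earlier solutions, and the orthogonality that makes this harmless for PC is lost (Mackey, 2008).

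In this paper we address both difficulties for weak factors with i.i.d. Gaussian errors. We give a recursion that describes all steps of the estimator jointly whenever one scalar per step is below one. We show that this threshold cannot be raised at the first step. To our knowledge this is the first exact limit for globally optimized LASSO-penalized components with deflation.

The proofs build on several earlier ideas. The iterative Gaussian conditioning is that of Bolthausen (2014), and Celentano (2024) applies a comparison inequality after such conditioning. Our threshold is an analogue of the condition of de Almeida and Thouless (1978), whose necessity in the Sherrington–Kirkpatrick model was proved by Toninelli (2002). Our converse combines a martingale construction in the spirit of Montanari (2019) with the exponential form of Gaussian comparison used by Stojnic (2013).

Section 2 defines the estimator and the recursion. Section 3 states the results, Section 4 compares them with existing simulations, and Section 5 concludes. Proofs are in the appendix.

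## 2. Diffusion index forecasting

We observe $n$ series over $T$ periods and wish to forecast a scalar $y$ at a fixed horizon $h$:

$$X_t=\Lambda F_t+e_t,\qquad y_{t+h}=\beta'F_t+\varepsilon_{t+h}. \tag{1}$$

There are $r\ge1$ factors. In matrix form $X=F\Lambda'+e$, which is $T\times n$. Let $\Phi=F(F'F)^{-1/2}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the root mean square of a random variable. Stacked vectors are written $(a;b)$. Soft thresholding, $\eta_\psi(z)=\operatorname{sgn}(z)(|z|-\psi)_+$, acts on vectors entry by entry. The letter $Z$ denotes a standard normal variable independent of everything else.

### 2.1. The estimator

**Definition 1.** *Fix $K$ and penalties $\psi_1,\dots,\psi_K\ge0$, and let $X^{(0)}=X$. For $k=1,\dots,K$, let $(\hat f_k,\hat w_k)$ be a global minimizer of*

$$\|X^{(k-1)}-fw'\|_F^2+2\psi_k\|w\|_1\quad\text{subject to }\|f\|=1,$$

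*and put $X^{(k)}=X^{(k-1)}-\hat f_k\hat w_k'$.*

This is the criterion behind Algorithm 1 of Kristensen (2014), which normalizes the factor rather than the loadings. We allow a separate penalty at each step. Ties are broken so that the loadings are a measurable function of $X'X$. An index whose loadings are all zero is discarded.

Define the scores $\hat R_k=X^{(k-1)\prime}\hat f_k$. Then $\hat w_k=\eta_{\psi_k}(\hat R_k)$, and $\hat f_k$ maximizes $\|\eta_{\psi_k}(X^{(k-1)\prime}f)\|$. Let $\hat p_k$ be the fraction of non-zero entries of $\hat w_k$.

Accuracy is measured by

$$\hat Q=\Phi'P_{\hat f}\,\Phi,$$

where $P_{\hat f}$ projects on the span of the indexes. For $r=1$ this is the $R^2$ of the true factor on the indexes.

Finally, let $\hat a_k\in\mathbb R^{r+k-1}$ contain the inner products of $\hat f_k$ with the Gram–Schmidt basis of $(\Phi,\hat f_1,\dots,\hat f_{k-1})$, completed arbitrarily in degenerate cases. When no index is discarded, $\hat a_1,\dots,\hat a_K$ determine $\hat Q$.

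### 2.2. The limit recursion

Let $L$ be a square-integrable random vector in $\mathbb R^r$, representing $\sqrt T$ times the loadings of a typical series. Let $c>0$ represent $\sqrt{T/n}$. Take independent standard normals $Z_0\in\mathbb R^r$ and $Z_1,Z_2,\ldots\in\mathbb R$, all independent of $L$.

**Definition 2.** *Start from $A_1=L+Z_0$. At step $k$ we have a random vector $A_k\in\mathbb R^{r+k-1}$ and variables $D_{<k}=(D_1,\dots,D_{k-1})'$. For $\|a\|\le1$ and $s=\sqrt{1-\|a\|^2}$, put*

$$\Psi_k(a)=\min_{\mu\in\mathbb R^{k-1}}\Big\{\big\|\eta_{\psi_k}(a'A_k+sZ_k-\mu'D_{<k})\big\|_{L^2}+\sqrt{c^2s^2+\|\mu\|^2}\Big\}. \tag{2}$$

*Choose a maximizer $a_k$, with value $\Psi_k^*$ and corresponding $s_k$. If $s_k>0$, the minimizer $\mu_k$ is unique, and we define*

$$S_k=a_k'A_k+s_kZ_k-\mu_k'D_{<k},\qquad N_k=\|\eta_{\psi_k}(S_k)\|_{L^2},\qquad V_k=\eta_{\psi_k}(S_k)/N_k,$$

$$\chi_k=\sqrt{c^2s_k^2+\|\mu_k\|^2},\qquad R_k=S_k+\chi_kV_k,\qquad p_k=P(|S_k|>\psi_k),$$

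$$D_k=\frac{\chi_kV_k-\mu_k'D_{<k}}{c\,s_k},\qquad A_{k+1}=(A_k;\,Z_k+cD_k)-(a_k;s_k)\,\Psi_k^*V_k.$$

*A sequence $(a_1,\dots,a_k)$ obtained in this way is called a path.*

The vector $A_k$ describes the inner products of a typical residual series with the directions found so far. The variables $D_j$ describe the orthonormalized estimated loadings. The first step has a simple form:

$$\Psi_1(a)=\|\eta_{\psi_1}(a'L+Z)\|_{L^2}+c\sqrt{1-\|a\|^2}. \tag{3}$$

The first term in (3) is Lipschitz in $a$, so $s_1>0$ always.

## 3. Asymptotic properties

Throughout, $r$ and $K$ are fixed and $n,T\to\infty$ with $T/n\to c^2\in(0,\infty)$.

**Assumption 1.** *Factors and loadings*

a. $F'F/T\xrightarrow{p}I_r$.

b. $\Lambda=\ell/\sqrt T$, *where the rows $\ell_i$ of $\ell$ are i.i.d. copies of $L$.*

**Assumption 2.** *Errors. The entries of $e$ are i.i.d. standard normal and independent of $(F,\Lambda)$.*

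**Assumption 3.** *Stability. The penalties are fixed, and every path of length $k\le K$ has $s_k>0$ and*

$$\kappa_k:=\frac{p_k\chi_k^2}{c^2N_k^2}<1. \tag{4}$$

Assumption 1 is the weak-factor scaling of Onatski (2012), under which the $t$-statistic of a typical loading stays bounded. It allows serially dependent factors and factors of equal strength. Assumption 3 does not require the maximizers to be unique. At the first step it reads $(1-\|a_1\|^2)p_1<N_1^2$.

Let $\hat\nu$ be the empirical distribution of $(\ell_i,\hat R_{1i},\dots,\hat R_{Ki})$ over $i\le n$. Given a path, let $\nu$ be the distribution of $(L,R_1,\dots,R_K)$. Write $W_2$ for the quadratic Wasserstein distance.

**Theorem 1.** *Under Assumptions 1–3,*

$$\inf_{\text{paths of length }K}\Big\{W_2(\hat\nu,\nu)+\sum_{k=1}^K\big(\|\hat a_k-a_k\|+|\hat p_k-p_k|\big)\Big\}\xrightarrow{p}0. \tag{5}$$

Since $\eta_{\psi_k}(R_k)=\Psi_k^*V_k$, the theorem gives the joint distribution of the true and estimated loadings. For $r=K=1$ and a maximizer $a_1$ that is unique up to sign, it gives

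$$\hat Q\xrightarrow{p}a_1^2,\qquad 1-\hat p_1\xrightarrow{p}P(|a_1L+Z|\le\psi_1). \tag{6}$$

The estimated fraction of zeros therefore has a limit, which in general differs from $P(L=0)$.

Stability can be checked from the recursion. There are also simple sufficient conditions.

**Proposition 1.**

a. *For $K=1$, Assumption 3 holds if $\Psi_1^*>1+c$.*

b. *For $K\le r$, it holds if the $K$th largest eigenvalue of $\mathbb E[LL']$ exceeds $(2+2c+5^K\max_k\psi_k)^2$.*

The constants in part b are crude. The threshold in (4), however, is exact at the first step.

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $\psi_1$.*

a. $\|\hat w_1\|/\sqrt n\le\Psi_1^*+o_p(1)$, *with equality if Assumption 3 holds for $K=1$.*

b. *If the maximizer of $\Psi_1$ is unique up to sign and $\kappa_1>1$, there is an $\epsilon>0$ such that $P(\|\hat w_1\|/\sqrt n\le\Psi_1^*-\epsilon)\to1$.*

### 3.1. Forecasting

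Let $\hat y_{T+h}$ be the usual forecast: regress $y_{t+h}$ on the indexes over $t\le T-h$ and evaluate the fit at $t=T$.

**Assumption 4.** *Forecasting equation. The process $(F_t,\varepsilon_{t+h})$ is stationary and ergodic, with $\mathbb E[F_tF_t']=I_r$, $\mathbb E[F_t\varepsilon_{t+h}]=0$ and $\mathbb E\varepsilon_t^2<\infty$. The errors $e$ are independent of $(F,\Lambda,\varepsilon)$.*

**Theorem 3.**

a. *Under Assumptions 1–4,*

$$\hat y_{T+h}-\beta'F_T=-\beta'(I-\hat Q)F_T+\big[\beta'(\hat Q-\hat Q^2)\beta\big]^{1/2}\zeta_T+o_p(1),$$

*where $\zeta_T$ is asymptotically standard normal given $(F,\hat Q)$. If $\hat Q$ has a constant limit $Q$, the limit distribution has mean square $\beta'(I-Q)\beta$.*

b. *Let Assumptions 1 and 2 hold with $r=K=1$ and $v:=\mathbb EL^2>c$. Suppose $L$ is a non-normal scale mixture of centered normals, for example zero with probability $\tau\in(0,1)$ and centered normal otherwise. Then PC has*

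$$\hat Q\xrightarrow{p}Q_0=\frac{v^2-c^2}{v^2+c^2v}.$$

*Every sufficiently small $\psi_1>0$ is stable and gives $P(\hat Q>Q_0+\epsilon)\to1$ for some $\epsilon>0$.*

The value $Q_0$ is the known limit for PC. Together, the two parts show that in this setting SPC strictly improves the asymptotic forecast of every target with $\beta\neq0$.

### 3.2. Determining the penalty

The criterion of Kristensen (2014) is

$$\mathrm{BIC}=\log\frac{\|X^{(K)}\|_F^2}{nT}+\Big(n\sum_k\hat p_k\Big)\frac{\log(nT)}{nT}.$$

The recursion suggests an alternative that uses only the fitted indexes and loadings.

**Definition 3.** *Put $c_n^2=T/n$, $\hat\Psi_k=\|\hat w_k\|/\sqrt n$ and $\hat\sigma_k=\hat\Psi_k+\psi_k\|\hat w_k\|_1/(n\hat\Psi_k)$. Let $\hat\chi_k$ be the smaller root of*

$$\hat\sigma_k\chi^2-(\hat\sigma_k\hat\Psi_k+c_n^2-\hat p_k)\chi+c_n^2\hat\Psi_k=0. \tag{7}$$

*Let $\hat f$ and $\hat V$ have columns $\hat f_k$ and $\hat w_k/\|\hat w_k\|$, and define*

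$$\hat C=\frac{\det(\hat V'\hat V)}{\det(\hat f'\hat f)}\prod_{k=1}^K\frac{\hat\chi_k^2}{c_n^2}.$$

*Set $\hat C=\infty$ if any of these quantities is undefined.*

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

a. *Suppose the penalties are chosen from the data so that BIC is no larger than at the fit with all loadings zero. Then $\hat Q\xrightarrow{p}0$.*

b. *Under Assumption 3, $\hat C-\det(I_r-\hat Q)\xrightarrow{p}0$. Hence, over any fixed finite set of stable penalty vectors, the minimizer of $\hat C$ minimizes $\det(I_r-\hat Q)$ up to $o_p(1)$.*

Part a covers minimization of BIC over all penalties. It holds even when PC explains almost all of the variation in the factors.

In part b, $I_r-\hat Q$ is the matrix that governs the forecast error in Theorem 3. For $r=1$, minimizing $\hat C$ is therefore asymptotically optimal among the candidates for all targets at once, although no target is used. For $K=1$ the data can also certify stability. By Proposition 1a and Theorem 2a, requiring $\hat\Psi_1>1+c_n+\epsilon$ for a fixed $\epsilon>0$ removes all unstable candidates with probability tending to one.

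## 4. Monte Carlo evidence

We report no new simulations, but (6) can be compared with Tables 2, A.1 and A.2 of Kristensen (2014). Take his one-factor design with independent errors, $n=150$ and $T=200$. It corresponds to $L=0$ with probability $\tau$ and $L\sim N(0,200)$ otherwise, so $a_1^2$ is close to one. Inserting his reported penalties in (6), with $a_1=1$, gives the following fractions of zeros.

| $\tau$ | Reported penalty | Formula (6) | Reported fraction |
|---|---|---|---|
| 0 | 2.04 | 0.11 | 0.12 |
| 0.4 | 2.12 | 0.46 | 0.46 |
| 0.8 | 2.20 | 0.80 | 0.81 |

The failure of BIC in Theorem 4a is not visible in this design. It is driven by $\log(nT)$, which here is about 10, whereas a typical non-zero $L^2$ is about 200.

## 5. Concluding remarks

With weak factors, i.i.d. Gaussian errors and stable penalties, sequential SPC has an exact limit. That limit determines the forecast error and yields a feasible rule for selecting the penalties.

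Three questions remain open. We have not treated correlated or non-Gaussian errors. We have not identified the limit in the unstable region, where Theorem 2 shows that the formula can fail. Finally, our results concern the global optimum at each step, and we do not prove that the alternating algorithm of Shen and Huang (2008) finds it.

## Appendix: Proofs

We first prove auxiliary results, labelled (T1)–(T8), and then the statements in the text. For vectors and matrices, $o_p(\sqrt n)$ refers to the norm $\|\cdot\|$. We omit the subscript of $\eta$ when it is clear, write $Y_0=(L,Z_0)$, and enlarge the probability space when needed.

Assumption 1 gives $X=\Phi\ell'+e+o_p(\sqrt n)$. We repeatedly use

$$\|\eta_\psi(z)\|=\max_{\|v\|\le1}\,(z'v-\psi\|v\|_1) \tag{A.1}$$

and its analogue in $L^2$. If $\eta_\psi(z)\ne0$, the maximum is attained at $\eta_\psi(z)/\|\eta_\psi(z)\|$.

Along a path, put $\pi_k=\mu_k/\chi_k$ and $t_k=cs_k/\chi_k$. Then $\|\pi_k\|^2+t_k^2=1$ and $\Psi_k^*=N_k+\chi_k$.

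**(T1)** Consider a path with $s_1,\dots,s_k>0$.

a. $D_1,\dots,D_k$ are orthonormal in $L^2$, and $V_k=\pi_k'D_{<k}+t_kD_k$. Moreover, $D_k=\Delta_k(Y_0,Z_1,\dots,Z_k)$ for a Lipschitz function $\Delta_k$ with $\mathbb E(\partial\Delta_k/\partial Z_k)^2=\kappa_k$.

b. $a_k'A_k+s_k(Z_k+cD_k)=R_k$ and $\eta(R_k)=\Psi_k^*V_k$.

c. $\sigma_k:=\Psi_k^*+\psi_k\mathbb E|V_k|$ equals $p_k/N_k+c^2/\chi_k$, and $\|\mathbb E[A_{k+1}V_k]\|\le\psi_k$.

*Proof.* The first-order condition for $\mu_k$ is $\mathbb E[D_{<k}V_k]=\pi_k$. This gives orthonormality by induction. The function $\Delta_k$ is composed of linear maps and soft thresholding, and its derivative in $Z_k$ is $\chi_k1\{|S_k|>\psi_k\}/(cN_k)$. This proves a. Part b follows from the definitions, since $V_k$ vanishes on $\{|S_k|\le\psi_k\}$ and has the sign of $S_k$ elsewhere.

For c, the minimizer in (2) is unique, so $\Psi_k$ is differentiable at $a_k$ by the envelope theorem. Its first-order condition is

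$$\mathbb E[A_kV_k]=\frac{a_k}{s_k}\Big(\mathbb E[Z_kV_k]+\frac{c^2s_k}{\chi_k}\Big).$$

Gaussian integration by parts gives $\mathbb E[Z_kV_k]=s_kp_k/N_k$. Therefore

$$\mathbb E[(A_k;Z_k+cD_k)V_k]=(p_k/N_k+c^2/\chi_k)\,(a_k;s_k).$$

The inner product of the left side with $(a_k;s_k)$ is $\mathbb E[R_kV_k]=\sigma_k$, which proves the identity. It follows that $\mathbb E[A_{k+1}V_k]=\psi_k\mathbb E|V_k|\,(a_k;s_k)$. □

**(T2)** Let $\Delta(Y,z)$ be Lipschitz in $z$, with $\mathbb E\Delta(Y,Z)^2=1$ and $\kappa=\mathbb E(\partial_z\Delta(Y,Z))^2$. Define $\rho(q)=\mathbb E[\Delta(Y,G)\Delta(Y,\tilde G)]$, where $(G,\tilde G)$ is a standard normal pair with correlation $q$, independent of $Y$. Then $\rho$ is a power series with non-negative coefficients, $\rho(1)=1$, $\rho'(1)=\kappa$, and

$$1-\rho(q)\le\kappa(1-q),\qquad -1\le q\le1.$$

*Proof.* Expand $\Delta(Y,\cdot)$ in Hermite polynomials and use $1-q^j\le j(1-q)$. □

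**(T3)** Let $\tilde e$ be a standard Gaussian matrix and $g^\circ,z^\circ$ independent standard Gaussian vectors. Let $f$, $x$ and $\varphi$ depend continuously on an index in a compact set, with $\|f\|=s$ and $\|x\|=t$ constant. Put

$$M=\max(f'\tilde ex+\varphi),\qquad M^\circ=\max(t\,f'g^\circ+s\,x'z^\circ+\varphi).$$

Then $\mathbb EM\le\mathbb EM^\circ$, and $\mathbb E\exp(uM)\le\exp(-u^2s^2t^2/2)\,\mathbb E\exp(uM^\circ)$ for $u>0$.

*Proof.* The processes $f'\tilde ex+stZ$ and $tf'g^\circ+sx'z^\circ$ have equal variances. The covariance of the first exceeds that of the second by $(s^2-f'\tilde f)(t^2-x'\tilde x)\ge0$. By Slepian's (1962) inequality, the more correlated process is at least as likely to stay below any given thresholds. So $M+stZ$ is stochastically dominated by $M^\circ$, which gives both claims. □

A *frame* of length $m\ge0$ consists of two families. The first is $G_1,\dots,G_m$, i.i.d. standard normal and independent of $Y_0$. The second is $B_1,\dots,B_m$, orthonormal in $L^2$, where $B_j$ is a function of $(Y_0,G_1,\dots,G_{j-1})$. A frame prescribes an order in which to reveal the error matrix.

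**(T4)** For every frame there are arrays $z_0,g,b$ and an orthonormal system $U=(\Phi,u_1,\dots,u_m)$ such that the rows of $(\ell,z_0,g,b)$ are i.i.d. copies of $(L,Z_0,G,B)$, and the following hold.

a. We have

$$X=\Phi(\ell+z_0)'+\sum_{j=1}^mu_j(g_j+cb_j)'+e^{(m)}+o_p(\sqrt n),\qquad e^{(m)}=P_U^\perp\tilde eP_d^\perp. \tag{A.2}$$

Here $d=(d_1,\dots,d_m)$ is orthonormal, $\|d_j-b_j/\sqrt n\|\xrightarrow{p}0$, and $\tilde e$ is standard Gaussian and independent of $(U,d,\ell,z_0,g)$.

b. Let $\Xi$ be a square-integrable vector function of $(Y_0,G)$, and let $\xi$ be the corresponding array. Fix $\psi$. Uniformly over unit vectors $v$, $s\in[0,1]$ and bounded $\theta$,

$$\frac{s\|e^{(m)}v\|+\theta'\xi'v-\psi\|v\|_1}{\sqrt n}\le\|\eta_\psi(\theta'\Xi+sZ)\|_{L^2}+cs\|P_d^\perp v\|+o_p(1).$$

*Proof.* a. Put $z_0=e'\Phi$ and $e^{(0)}=P_\Phi^\perp e$. At step $j$, the vector $b_j$ is determined by what has been revealed. Obtain $d_j$ from it by Gram–Schmidt, choosing any unit vector orthogonal to the earlier ones in the degenerate case. The law of large numbers gives $\|d_j-b_j/\sqrt n\|\xrightarrow{p}0$.

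Reveal $e^{(j-1)}d_j$. Its norm is $\sqrt T+O_p(1)$, and we let $u_j$ be its direction. Given the past, the matrix $e^{(j-1)}P_{d_j}^\perp$ is independent of this vector. Its product with $u_j'$ can therefore be written $g_j'P^\perp_{d_1,\dots,d_j}$, with $g_j$ standard Gaussian and independent of everything revealed so far. Thus

$$e^{(j-1)}=u_j\big(\|e^{(j-1)}d_j\|\,d_j+P^\perp_{d_1,\dots,d_j}g_j\big)'+e^{(j)},$$

where $e^{(j)}$ is again a projected independent Gaussian matrix. The vector in parentheses is $g_j+cb_j+o_p(\sqrt n)$.

b. Fix $\theta$, $s$ and $t$, and maximize the numerator over unit $v$ with $\|P_d^\perp v\|=t$. By (T3), (A.1) and Jensen's inequality, the conditional mean of this maximum is at most

$$st\sqrt T+\Big(\sum_i\mathbb E_Z\,\eta(\theta'\xi_i+sZ)^2\Big)^{1/2}+\sqrt m.$$

The maximum is 1-Lipschitz in $\tilde e$, so its conditional variance is at most one. The law of large numbers proves the claim for fixed $(\theta,s,t)$. Both sides are Lipschitz in $(\theta,s,v)$ with constant $O_p(1)$. A finite grid in $(\theta,s,\arcsin t)$ then gives uniformity. □

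The variables $(Z_k,D_k)$ of a path do not form a frame, because $D_k$ depends on $Z_k$ itself. Stability lets us approximate them by a rotated frame.

**(T5)** Consider a path of length $k$ with $s_j>0$ and $\kappa_j<1$ for all $j\le k$. For every $\epsilon>0$ there are a frame and an orthogonal matrix $O$ such that $\bar G=OG$ and $\bar B=OB$ satisfy

$$\|\bar B_j-\Delta_j(Y_0,\bar G_1,\dots,\bar G_j)\|_{L^2}\le\epsilon,\qquad j\le k.$$

*Proof.* A frame defines a linear isometry $J$ by $JB_j=G_j$. Any square-integrable function of $(Y_0,G)$ can be brought into the domain of $J$ by lengthening the frame with a Gram–Schmidt step.

Start with a vector $D^0$ of $k$ orthonormal functions of $Z_0$. Lengthening the frame as needed, define

$$D^{i+1}=\Delta(Y_0,JD^i),\qquad \Delta=(\Delta_1,\dots,\Delta_k).$$

If $D^i$ is orthonormal, then $JD^i$ is standard normal and independent of $Y_0$. So $D^{i+1}$ is orthonormal by (T1)a.

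Put $\epsilon_j^i=\|D_j^{i+1}-D_j^i\|_{L^2}=\|JD_j^{i+1}-JD_j^i\|_{L^2}$. We show by induction on $j$ that $\epsilon_j^i\to0$ as $i\to\infty$. By the induction hypothesis, $JD_{<j}^{i+1}-JD_{<j}^i\to0$ in $L^2$. Hence $JD_j^{i+1}$ is within $o(1)$ of a standard normal variable in the span of $G$ that is independent of $JD_{<j}^i$. The Lipschitz property and (T2), with $Y=(Y_0,JD^i_{<j})$, give

$$\epsilon_j^{i+1}\le\sqrt{\kappa_j}\,\epsilon_j^i+o(1).$$

Thus $\epsilon^i_j\to0$. Take $i$ large, and let the first $k$ rows of $O$ be the coordinates of $D^i$ in the basis $B$. □

**(T6)** For a path as in (T5), put $\Xi=(L,Z_0,Z_1,\dots,Z_k,D_1,\dots,D_k)$. There are an orthonormal system $U=(\Phi,u_1,\dots,u_k)$ and an array $\xi=(\ell,z_0,z_1,\dots,z_k,\delta_1,\dots,\delta_k)$, with rows i.i.d. copies of $\Xi$, such that:

a. $X'\Phi=\ell+z_0+o_p(\sqrt n)$ and $X'u_j=z_j+c\delta_j+o_p(\sqrt n)$ for $j\le k$.

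b. For $\psi\in\{\psi_1,\dots,\psi_k\}$, uniformly over unit $v$, $s\in[0,1]$ and bounded $\theta$,

$$\frac{s\|P_U^\perp Xv\|+\theta'\xi'v-\psi\|v\|_1}{\sqrt n}\le\|\eta_\psi(\theta'\Xi+sZ)\|_{L^2}+cs\big(1-\|\delta'v\|^2/n\big)_+^{1/2}+o_p(1).$$

*Proof.* Fix $\epsilon$ and apply (T4) to the frame from (T5). Rotate the families $u$, $g$, $b$ and $d$ by $O$, which preserves the form of (A.2). For $j\le k$, let $z_j$ be the rotated $g_j$, and obtain $\delta_j$ by applying $\Delta_j$ to each row. Then $\|b_j-\delta_j\|/\sqrt n\le\epsilon+o_p(1)$. This gives a up to an error $c\epsilon\sqrt n$.

A unit vector $f$ orthogonal to $(\Phi,u_1,\dots,u_k)$ has the form $\sum_{j>k}\alpha_ju_j+\alpha_0f_0$. Here $f_0$ is a unit vector orthogonal to $\Phi$ and all the $u_j$, $\alpha_0\ge0$, and $\alpha_0^2+\sum_{j>k}\alpha_j^2=1$. By (A.2),

$$f'Xv\le\sum_{j>k}\alpha_jg_j'v+c\sqrt n\sum_{j>k}\alpha_jd_j'v+\alpha_0\|e^{(m)}v\|+o_p(\sqrt n).$$

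Multiply by $s$ and apply (T4)b, with the $g_j$, $j>k$, appended to $\xi$. The variable $s(\sum_{j>k}\alpha_j\bar G_j+\alpha_0Z)$ is $N(0,s^2)$ and independent of $\Xi$, which produces the first term in b. By Cauchy–Schwarz, the remaining terms satisfy

$$cs\Big(\sum_{j>k}\alpha_jd_j'v+\alpha_0\|P_d^\perp v\|\Big)\le cs\Big(1-\sum_{j\le k}(d_j'v)^2\Big)^{1/2}.$$

This gives b up to $O(\sqrt\epsilon)$. Now let $\epsilon\to0$ sufficiently slowly with $n$. □

Fix a path and the objects of (T6). Call a sequence of outcomes, with $n\to\infty$, *regular* if the normalized remainders in (T6) tend to zero and the empirical distribution of the rows of $\xi$ converges in $W_2$ to that of $\Xi$. Define the candidate indexes $f_j=U(a_j;s_j;0)$.

**(T7)** Let $j\le k$. Along a regular sequence, suppose $\|\hat f_i-f_i\|\to0$ for all $i<j$. Then:

a. $\|\hat w_j\|/\sqrt n\to\Psi_j^*$, and every limit point of $\hat a_j$ maximizes $\Psi_j$.

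b. If $\hat a_j\to a_j$, then $\|\hat f_j-f_j\|\to0$, and $\hat R_j$ equals the array corresponding to $R_j$ up to $o(\sqrt n)$.

*Proof.* By (T1)a and b, each of $A_i$, $V_i$ and $R_i$ is linear in $\Xi$. Apply (T6)a and (T1)b successively for $i<j$. Up to errors $o(\sqrt n)$, the scores $\hat R_i$ correspond to $R_i$ and the loadings $\hat w_i$ to $\Psi_i^*V_i$. Consequently, up to such errors,

- the rows of $X^{(j-1)\prime}(\Phi,u_1,\dots,u_{j-1})$ correspond to $A_j$;
- $X^{(j-1)\prime}u_i=z_i+c\delta_i$ for $i\ge j$;
- $P_U^\perp X^{(j-1)}=P_U^\perp X$.

Evaluating the objective at $f_j$ and using (T1)b gives

$$\liminf\|\hat w_j\|/\sqrt n\ge\Psi_j^*>0. \tag{A.3}$$

Put $\hat v=\hat w_j/\|\hat w_j\|$. Pass to any subsequence on which $U'\hat f_j\to(a;\alpha)$ and $\delta'\hat v/\sqrt n\to(\pi;\omega)$, where $a\in\mathbb R^{r+j-1}$ and $\pi\in\mathbb R^{j-1}$. Since $s_i>0$ for $i<j$, the Gram–Schmidt basis defining $\hat a_j$ approaches $(\Phi,u_1,\dots,u_{j-1})$. So $\hat a_j\to a$.

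Let $\alpha_0,\omega_0\ge0$ complete the two limits to unit vectors. Put $s^2=1-\|a\|^2$, $t^2=1-\|\pi\|^2$ and $Z^*=\alpha'Z_{\ge j}+\alpha_0Z$. Then $Z^*$ is $N(0,s^2)$ and independent of $Y=(Y_0,Z_1,\dots,Z_{j-1})$.

We have $\|\hat w_j\|=\hat f_j'X^{(j-1)}\hat v-\psi_j\|\hat v\|_1$. Add and subtract $(\mu;\lambda)'\delta'\hat v$ and apply (T6)b. For all $\mu$ and $\lambda$, this gives

$$\limsup\frac{\|\hat w_j\|}{\sqrt n}\le\|\eta(a'A_j+Z^*-\mu'D_{<j}-\lambda'D_{\ge j})\|_{L^2}+\mu'\pi+\lambda'\omega+c(\alpha'\omega+\alpha_0\omega_0). \tag{A.4}$$

By Cauchy–Schwarz,

$$\alpha'\omega+\alpha_0\omega_0\le st,\qquad \mu'\pi+cst\le\sqrt{\|\mu\|^2+c^2s^2}. \tag{A.5}$$

Take $\lambda=0$ and minimize over $\mu$. The bound becomes $\Psi_j(a)\le\Psi_j^*$. With (A.3), this proves a.

Now let $a=a_j$ and take $\mu=\mu_j$. Both inequalities in (A.5) must be equalities. Hence $(\pi,t)=(\pi_j,t_j)$ and $\alpha/s_j=\omega/t_j$. Also, $\lambda=0$ must minimize the right side of (A.4). Differentiating in $\lambda$ gives

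$$\omega=\mathbb E\big[D_{\ge j}\big(\pi_j'D_{<j}+t_j\Delta_j(Y,Z^*/s_j)\big)\big].$$

Let $q=\alpha_1/s_j$, the correlation between $Z_j$ and $Z^*$. The first coordinate of the last display reads $q=\rho(q)$, where $\rho$ is associated with $\Delta_j$. By (T2), $1-q\le\kappa_j(1-q)$, so $q=1$. Thus $U'\hat f_j\to(a_j;s_j;0)$, which proves b. □

**(T8)** Let Assumptions 1–3 hold, and let $\mathcal E_n$ be events determined by $(F,\Lambda,e)$ with $\limsup P(\mathcal E_n)>0$. Then there are a path of length $K$ and a subsequence of outcomes in $\mathcal E_n$ along which the expression in braces in (5) tends to zero.

*Proof.* The vector $\hat a=(\hat a_1,\dots,\hat a_K)$ lies in a compact set. So there is a point $a^\circ$ with

$$\limsup P(\mathcal E_n,\ \|\hat a-a^\circ\|<\epsilon)>0\quad\text{for every }\epsilon>0.$$

Let $k$ be the first step at which $a_k^\circ$ fails to maximize the function $\Psi_k$ generated by its predecessors. Let $k=K$ if there is no such step. Consider the path $(a_1^\circ,\dots,a_{k-1}^\circ,a_k)$, where $a_k=a_k^\circ$ if this is a maximizer, and $a_k$ is any maximizer otherwise.

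Apply (T6) to this path. Its remainders vanish in probability, and the empirical distribution of the rows of $\xi$ converges in probability. We can therefore select a regular sequence of outcomes in $\mathcal E_n$ with $\hat a\to a^\circ$.

Induction with (T7)b gives $\|\hat f_j-f_j\|\to0$ for $j<k$. By (T7)a, $a_k^\circ$ is a maximizer. Hence $k=K$ and $a^\circ$ is a path, and (T7)b gives $W_2(\hat\nu,\nu)\to0$.

Finally, $|R_j|>\psi_j$ exactly when $|S_j|>\psi_j$, and $P(|R_j|=\psi_j)=0$ because $s_j>0$. So $\hat p_j\to p_j$. □

**Proof of Theorem 1.** If the infimum in (5) exceeded some $\epsilon>0$ with non-vanishing probability, (T8) applied to these events would give a contradiction. □

**Proof of Proposition 1.** a. If $\kappa_1\ge1$, then $N_1^2\le s_1^2p_1\le1$. Hence $\Psi_1^*=N_1+cs_1\le1+c$.

b. Put $\bar\psi=\max_k\psi_k$ and $m_k=\|\mathbb E[D_{<k}A_k']\|$, with $m_1=0$. We show by induction that $m_k+\bar\psi\le5^{k-1}\bar\psi$ and that step $k$ is stable.

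For $\|V\|_{L^2}=1$, (A.1) and Cauchy–Schwarz give

$$\Psi_k(a)\ge\mathbb E[(a'A_k+sZ_k)V]-\psi_k\mathbb E|V|+cs\sqrt{1-\|\mathbb E[D_{<k}V]\|^2}. \tag{A.6}$$

Together with the choice $\mu=0$ in (2), this shows that $\Psi_k(a)=\|\eta(a'A_k)\|_{L^2}$ when $\|a\|=1$.

Choose a unit vector $u$ in the span of the top $K$ eigenvectors of $\mathbb E[LL']$, orthogonal to the first $r$ coordinates of each of $a_1,\dots,a_{k-1}$. Then $(u;0)'A_k=u'(L+Z_0)$. Since $|\eta(z)-z|\le\bar\psi$, we obtain

$$\Psi_k^*>2+2c+(5^K-1)\bar\psi\ge2+2c+2(m_k+\bar\psi).$$

Suppose $s_k=0$, and let $V=\eta(a_k'A_k)/\Psi_k^*$. Bessel's inequality gives $\|\mathbb E[D_{<k}V]\|\le(m_k+\bar\psi)/\Psi_k^*\le1/2$. Then the right side of (A.6) at $\sqrt{1-s^2}\,a_k$ exceeds $\Psi_k^*$ for small $s>0$, a contradiction. So $s_k>0$.

The first-order condition for $\mu_k$ gives

$$\Psi_k^*\pi_k=N_k\pi_k+\mu_k=\mathbb E[D_{<k}A_k']a_k+\mathbb E[D_{<k}(\eta(S_k)-S_k)].$$

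Hence $\Psi_k^*\|\pi_k\|\le m_k+\bar\psi$, so $\|\pi_k\|\le1/2$ and $t_k\ge1/2$. It follows that $\chi_k\le2c$, $N_k>2$ and $\kappa_k<1$.

Finally, the update of $A_k$ gives $\|\mathbb E[A_{k+1}D_{<k}']\|\le2m_k+\bar\psi$. With (T1)a and c, this gives $\|\mathbb E[A_{k+1}D_k]\|\le2m_k+3\bar\psi$. So $m_{k+1}\le4(m_k+\bar\psi)$, completing the induction. □

**Proof of Theorem 2.** Part a follows from (T4) with the empty frame, and from Theorem 1. We prove b in three steps.

*Step 1: choice of frame.* Write $\Delta=\Delta_1$ and let $\rho$ be as in (T2). Since $\rho'(1)>1$, the function $\rho$ is strictly convex and strictly increasing on $[0,1]$. Its smallest fixed point $q^*$ in that interval is below one, and $\rho(q)<q$ on $(q^*,1)$.

The sequence $q_0=0$, $q_{j+1}=\rho(q_j)$ converges to $q^*$, and it is strictly increasing if $q^*>0$. Fix $m$, with $m=0$ if $q^*=0$, such that

$$\iota:=s_1^2\int_{q_m}^1(q-\rho(q))\,dq>0.$$

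For $1\le j\le m$, put $\vartheta_j=\sqrt{q_j-q_{j-1}}$ and

$$M_j=\mathbb E_Z\,\Delta\Big(Y_0,\sum_{i<j}\vartheta_iG_i+\sqrt{1-q_{j-1}}\,Z\Big).$$

The $M_j$ form a martingale with $\mathbb EM_j^2=\rho(q_{j-1})=q_j$. With $M_0=0$, the variables $B_j=(M_j-M_{j-1})/\vartheta_j$ therefore define a frame. Apply (T4) to it.

*Step 2: reduction to one set of coordinates.* Let $H(a,\alpha,\omega)$ be the maximum of $(f'Xv-\psi_1\|v\|_1)/\sqrt n$ over unit vectors with $U'f=(a;\alpha)$ and $d'v=\omega$. Let $\alpha_0,\omega_0\ge0$ complete these coordinates to unit vectors.

With probability tending to one, $H$ is Lipschitz in $(a,\alpha,\alpha_0,\omega,\omega_0)$ with a fixed constant. By compactness and (A.1), it suffices to bound $H$ strictly below $\Psi_1^*$ at each fixed argument. By (T4), for every $\lambda$,

$$H\le\|\eta(a'A_1+\alpha'G+\alpha_0Z-\lambda'B)\|_{L^2}+\lambda'\omega+c(\alpha'\omega+\alpha_0\omega_0)+o_p(1).$$

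At $\lambda=0$ the bound is at most $\Psi_1(a)$. By symmetry we need only consider $a=a_1$. As in (T7), some $\lambda$ gives a bound strictly below $\Psi_1^*$ unless

$$(\alpha,\alpha_0)=s_1(\omega,\omega_0),\qquad \omega_j=\mathbb E[B_j\,\Delta(Y_0,\omega'G+\omega_0Z)]\quad(j\le m).$$

If $\omega_i=\vartheta_i$ for $i<j$, conditioning on $(Y_0,G_{<j})$ gives $\omega_j=\mathbb E[B_jM_j]=\vartheta_j$. So the only remaining case is $\omega=\vartheta$ and $\alpha=s_1\vartheta$.

*Step 3: a strict bound in the remaining case.* Put $t^2=1-q_m$ and $x=(\ell+z_0)a_1+s_1g\vartheta$. By (A.2),

$$H=cs_1q_m+\mathcal M/\sqrt n+o_p(1),\qquad \mathcal M=\max\big\{f_\perp'\tilde e(v-d\vartheta)+x'v-\psi_1\|v\|_1\big\},$$

where $f_\perp=P_U^\perp f$ has norm $s_1t$ and $\|v-d\vartheta\|=t$. The comparison variable in (T3) satisfies

$$\mathcal M^\circ\le s_1t^2\|g^\circ\|+\|\eta(x+s_1tz^\circ)\|-s_1t\,z^{\circ\prime}d\vartheta.$$

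Put $\bar m=\sqrt n\,d\vartheta$. Applying $\sqrt u\le(u/w+w)/2$ to both norms gives

$$\sqrt n\,\mathcal M^\circ\le\frac{s_1t^2\sqrt n}{2\sqrt T}\big(\|g^\circ\|^2+T\big)+\frac{nN_1}{2}+\sum_i\varphi_i(z_i^\circ), \tag{A.7}$$

$$\varphi_i(z)=\frac{\eta(x_i+s_1tz)^2}{2N_1}-s_1t\,\bar m_iz.$$

Given the revealed variables, the right side of (A.7) is a sum of independent terms. The empirical distribution of $(x_i,\bar m_i)$ converges in $W_2$, in probability, to that of $(a_1'A_1+s_1\vartheta'G,\,M_m)$. So the conditional mean of the sum, divided by $n$, tends to $\bar H:=cs_1t^2+N_1$.

For the variance we use $\operatorname{Var}\varphi(Z)=\int_0^1\mathbb E[\varphi'(Z)\varphi'(Z_u)]\,du$, where $Z_u$ is standard normal with correlation $u$ with $Z$. The conditional variance of the sum, divided by $n$, then tends to

$$\frac{s_1^2t^4}{2}+s_1^2t^2\int_0^1\big(\rho(q_m+t^2u)-q_m\big)\,du=s_1^2t^4-\iota.$$

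We next expand the cumulant generating function. The second derivative of $\varphi_i$ is bounded. So for small $\epsilon$, the standard normal law tilted by $\exp(\epsilon\varphi_i)$ is uniformly strongly log-concave, with mean $O(1+|x_i|+|\bar m_i|)$. By the Poincaré inequality for such laws, the tilted variance of $\varphi_i$ is $O(1+x_i^2+\bar m_i^2)$.

This bound lets us take $n\to\infty$ at fixed small $\epsilon$ and then expand to second order by dominated convergence. Applying (T3) conditionally, with $u=\epsilon\sqrt n$, subtracts $\epsilon^2s_1^2t^4/2$ and leaves

$$\frac1n\log\mathbb E_{\tilde e}\exp(\epsilon\sqrt n\,\mathcal M)\le\epsilon\bar H-\frac{\epsilon^2\iota}{2}+o(\epsilon^2)+o_p(1).$$

Fix a sufficiently small $\epsilon$. Markov's inequality gives $\mathcal M/\sqrt n\le\bar H-\epsilon\iota/4$ with probability tending to one. Since $cs_1q_m+\bar H=\Psi_1^*$, the proof is complete. □

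**Proof of Theorem 3.** a. By (T8), with probability tending to one all $\hat w_k$ are non-zero and the indexes are linearly independent. Let $\Gamma$ be their Gram–Schmidt basis and put $\Gamma_\perp=P_\Phi^\perp\Gamma$.

Replace $e$ by $Oe$, where $O$ is orthogonal and $OF=F$. This preserves the conditional law of the data given $(F,\Lambda,\varepsilon)$. It also preserves $X'X$, and hence the estimated loadings. Since $\hat f_k\propto X^{(k-1)}\hat w_k$, it replaces $\Gamma$ by $O\Gamma$. So, given $(F,\varepsilon,\Phi'\Gamma)$, each non-zero linear combination of the columns of $\Gamma_\perp$ has a uniform direction in the complement of $\Phi$.

With Assumption 4, it follows that the last $h$ rows of $\Gamma$ are $O_p(T^{-1/2})$ and that $\sum_{t\le T-h}\Gamma_t\varepsilon_{t+h}=o_p(\sqrt T)$. Therefore

$$\hat y_{T+h}=\sqrt T\,(\Gamma\Gamma'\Phi\beta)_T+o_p(1).$$

Now $\Gamma\Gamma'\Phi\beta=\Phi\hat Q\beta+\Gamma_\perp\Gamma'\Phi\beta$. The first term contributes $F_T'\hat Q\beta+o_p(1)$. The second has squared norm $\beta'(\hat Q-\hat Q^2)\beta$ and a uniform direction, which gives the normal term. The mean square follows from $(I-Q)^2+Q-Q^2=I-Q$.

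b. At $\psi_1=0$, $\Psi_1(a)=\sqrt{1+a^2v}+c\sqrt{1-a^2}$ is strictly concave in $a^2$ and is maximized at $a^2=Q_0>0$. Its maximum exceeds $\Psi_1(0)=1+c$. By continuity and Proposition 1a, all small penalties are stable, and their maximizers approach $\pm\sqrt{Q_0}$.

Put $S=aL+Z$ and $I(a,\psi)=(\mathbb E[L\eta_\psi(S)])^2/\mathbb E\eta_\psi(S)^2$. A maximizer satisfies

$$I(a,\psi_1)=\frac{c^2a^2}{1-a^2}.$$

Let $\phi_S$ be the density of $S$. Using $a\mathbb E[L\operatorname{sgn}S]=\mathbb E|S|-2\phi_S(0)$ and $a\mathbb E[LS]=\mathbb ES^2-1$, we find

$$\partial_\psi\log I(a,0)=\frac{2\,\big(2\phi_S(0)\,\mathbb ES^2-\mathbb E|S|\big)}{(\mathbb ES^2-1)\,\mathbb ES^2}.$$

Here $S$ is centered normal with a non-constant random scale $\varsigma\ge1$. The term in parentheses in the numerator is $\sqrt{2/\pi}\,(\mathbb E\varsigma^{-1}\,\mathbb E\varsigma^2-\mathbb E\varsigma)$, which is positive by Jensen's inequality.

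The derivative is continuous in $(a,\psi)$. So for small $\psi_1>0$, every maximizer satisfies

$$\frac{c^2a^2}{1-a^2}>I(a,0)=\frac{a^2v^2}{1+a^2v},$$

which is equivalent to $a^2>Q_0$. The set of maximizers is compact, so Theorem 1 finishes the proof. □

**Proof of Theorem 4.** a. The fit has rank at most $K$, so $\|X^{(K)}\|_F^2\ge\|X\|_F^2-K\|X\|^2$. Also $\|X\|_F^2/(nT)\xrightarrow{p}1$ and $\|X\|^2=O_p(n)$. Comparing BIC with its value at the empty fit gives $\sum_k\hat p_k=O_p(1/\log n)$.

Let $\mathcal S$ be the set of series with some non-zero loading, so that $|\mathcal S|=O_p(n/\log n)$. Since $\hat f_k\propto X^{(k-1)}\hat w_k$, all retained indexes lie in the column span of $X_{\mathcal S}$. The rows of $\ell$ and of $e'\Phi$ are i.i.d. and square-integrable. Hence $\|\ell_{\mathcal S}\|$ and $\|X_{\mathcal S}'\Phi\|$ are $o_p(\sqrt n)$.

For a fixed set of $m$ columns of $e$, the smallest singular value is below $\sqrt T-\sqrt m-u$ with probability at most $\exp(-u^2/2)$ (Davidson and Szarek, 2001). There are $\exp(o(n))$ sets of size at most $n/\sqrt{\log n}$. A union bound gives $\sigma_{\min}(X_{\mathcal S})\ge(1-o_p(1))\sqrt T$. Thus

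$$\|\hat Q\|\le\|X_{\mathcal S}'\Phi\|^2/\sigma_{\min}(X_{\mathcal S})^2\xrightarrow{p}0.$$

b. By (T8), it suffices to consider outcomes along which the expression in braces in (5) tends to zero for one path. Then $(\hat\Psi_k,\hat\sigma_k,\hat p_k)\to(\Psi_k^*,\sigma_k,p_k)$. By (T1)c, $\chi_k$ solves

$$\frac{p_k}{\Psi_k^*-\chi}+\frac{c^2}{\chi}=\sigma_k,$$

which is the limit of (7). The left side is strictly convex on $(0,\Psi_k^*)$ and diverges at both ends. Its derivative at $\chi_k$ is $c^2(\kappa_k-1)/\chi_k^2<0$. So $\chi_k$ is the smaller of two distinct roots, and $\hat\chi_k\to\chi_k$.

By (T1)a, $\det(\hat V'\hat V)\to\prod_kt_k^2$. Since $t_k\chi_k/c=s_k$,

$$\det(\hat V'\hat V)\prod_k\frac{\hat\chi_k^2}{c_n^2}\to\prod_ks_k^2>0.$$

Gram–Schmidt shows that $\det(\hat f'P_\Phi^\perp\hat f)=\prod_k(1-\|\hat a_k\|^2)$ has the same limit. In particular, $\det(\hat f'\hat f)$ stays away from zero. The claim now follows from

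$$\frac{\det(\hat f'P_\Phi^\perp\hat f)}{\det(\hat f'\hat f)}=\det(I_r-\hat Q).\qquad\square$$
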